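# Stable Weak ε-Nets for Arbitrarily Moving Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weak ε-net for a multiset $P$ of $n$ points in $\mathbb{R}^d$ is a set that contains a weighted mean of every subset of at least $\varepsilon n$ points of $P$. We show that weak ε-nets can be made stable. For every fixed $d$ and $\gamma>0$, there are $O(\varepsilon^{-d-\gamma})$ Lipschitz functions of $P$ whose values form a weak ε-net for every $P$. Their Lipschitz constant depends only on $d$ and $\gamma$. Hence, points that follow arbitrary trajectories at bounded speed have a weak ε-net of this size that also moves at bounded speed. The previous bound for moving points, due to Rok and Smorodinsky, has exponent $d(d+1)/2$, requires trajectories of bounded algebraic complexity, and does not bound the speed of the net. If the Lipschitz constant may depend on ε, our bound becomes $O(\varepsilon^{-d}\log^{O(1)}(1/\varepsilon))$, matching the classical bound for stationary points up to logarithmic factors. These are existence results; we give no efficient algorithm for evaluating the functions.

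## 1 Introduction

The quantiles of $n$ real numbers have two useful properties. They are stable: if no input moves by more than δ, then no quantile does. They are also representative: the convex hull of any $\varepsilon n$ inputs contains one of $O(1/\varepsilon)$ evenly spaced quantiles. For the median, the second property says that a corrupted minority cannot move it out of the range of the remaining data.

These properties are harder to combine in $\mathbb{R}^d$. The projection median of Durocher and Kirkpatrick [9] is stable and has breakdown point $1/2$ [3]. Durocher, Leblanc, and Skala [10] showed that it is a weighted mean of the input, in which each point is weighted by the proportion of directions where it projects to the median. It need not be a weighted mean of the *uncorrupted* input. Given $k$ copies each of $(-1,0)$ and $(1,0)$, a single additional point at $(0,1)$ receives weight $1/2$, for every $k$. This suggests a question. Is there a short list of stable estimators such that, whichever $\varepsilon n$ points are uncorrupted, some estimator is a weighted mean of those points alone?

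Without stability, such a list is a *weak ε-net* for convex sets. Alon et al. [1] showed that its size can be bounded independently of $n$. Chazelle et al. [7] obtained the bound $O(\varepsilon^{-d}\log^{O(1)}(1/\varepsilon))$; see also Matoušek and Wagner [12]. Rubin [15, 16] later reduced the exponent to $3/2+\gamma$ in the plane, and below $d$ in every higher dimension. For lower bounds, see [5, 6]. These constructions do not provide stability. They make discrete choices, and they rely on unstable operations such as intersecting two segments, which may be nearly parallel.

Stability corresponds to the bounded-velocity model of mobile facility location [4]. Nets for moving points have previously been obtained by restricting the motion. De Carufel et al. [8] choose nets from among the input points, and observe that no small fixed subset works under arbitrary motion, even on a line. For trajectories given by rational functions of bounded degree, Rok and Smorodinsky [14] construct weak ε-nets of size $O(\varepsilon^{-d(d+1)/2}\log^d(1/\varepsilon))$. We answer the question above with no restriction on the motion, in three steps.

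**Concentrating Weighted Means.** In Section 3, we assign a point to each $d$-tuple of input points by one of polylogarithmically many stable rules. For every subset of at least $\varepsilon n$ points, some rule places a fraction $\varepsilon^d/\log^{O(1)}(1/\varepsilon)$ of all tuples at exactly the same location in that subset's convex hull.

**Tracking Heavy Points.** In Section 4, we show that $O(\tau^{-1-\gamma})$ estimators suffice to occupy every location that holds a fraction τ of a multiset, with instability depending only on $d$ and γ. The exponent is optimal up to γ. A grid of coordinatewise quantiles would use $\Theta(\tau^{-d})$ estimators, and would give a net with exponent $d^2$.

**Stable Weak ε-Nets.** In Section 5, we combine these results to obtain the bounds stated in the abstract (Theorem 5). The conclusion is stronger than membership in a convex hull: each large subset $S$ has a net point of halfspace depth $\Omega(|S|/\log^{O(1)}(1/\varepsilon))$ in $S$.

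Cutting segments by a hyperplane and sampling the crossings goes back to Alon et al. [1]. Fixing one coordinate at a time, using tuples of increasing length, is the approach of Rok and Smorodinsky [14]. We also use Lipschitz extension [13], shifted grids [11], Whitney cubes [17], and the cumulative-mass labels of arithmetic coding.

## 2 Stable Estimators and Quantiles

The dimension $d$ is fixed, and implicit constants may depend on it. Logarithms are binary, and $[n]=\{1,\dots,n\}$. We write $|x|$ for the maximum norm, and $B(x,r)$ for the closed cube of radius $r$ centred at $x$. Using the Euclidean norm changes the final Lipschitz constants by a factor of at most $\sqrt d$. Let $\operatorname{cl}(t)=\min(1,\max(0,t))$.

For configurations $P=(p_1,\dots,p_n)$ and $P'$ in $(\mathbb{R}^d)^n$, let $\|P-P'\|=\max_i|p_i-p_i'|$. Points may coincide. An *estimator* is a function $f:(\mathbb{R}^d)^n\to\mathbb{R}^d$, and its *instability* is its Lipschitz constant. For $S\subseteq[n]$, let $P_S=(p_i)_{i\in S}$. The *depth* of $x$ in $P_S$ is the least number of points of $P_S$ in a closed halfspace containing $x$. It is positive exactly when $x$ is a weighted mean of $P_S$.

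By McShane's theorem [13], applied to each coordinate, an $L$-Lipschitz map from a subset of a metric space to $\mathbb{R}^d$ has an $L$-Lipschitz extension to the whole space. We often use this as follows. Suppose some pairs $(P,a)$ are coloured so that pairs of equal colour satisfy
$$|a-a'|\le L\|P-P'\|. \tag{1}$$
Then each colour class lies in the graph of an estimator with instability at most $L$.

All measures are finitely supported. The *quantile function* of a probability measure on $\mathbb{R}$ sends $x\in(0,1)$ to the least number $q(x)$ such that $(-\infty,q(x)]$ has mass at least $x$. For a closed interval $I$, the set $q^{-1}(I)$ is an interval whose length is the mass of $I$. If each of several equally weighted numbers moves by at most δ, then so does each quantile.

Let $W$ denote the 1-Wasserstein distance. It is the least expected distance over couplings of two probability measures or, equivalently, the greatest difference between their integrals of a 1-Lipschitz function. On the line, $W=\int_0^1|q-q'|$. Consequently, the average of $q$ over a fixed interval of length $1/k$ is $k$-Lipschitz with respect to $W$.

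## 3 Concentrating Weighted Means

### 3.1 A Hyperplane That Meets Many Segments

A segment $xy$ is *$i$-steep* if $|x_i-y_i|=|x-y|$; we allow $x=y$. For a tuple $T$, let $T[l\leftarrow s]$ denote the result of replacing its $l$th entry by $s$. We consider segments between tuples that differ in one entry, so that each cut lengthens the tuples by only one.

**Lemma 1.** *Let $S$ be a nonempty finite set, let $1\le m,d'\le d$, and let $H\subseteq S^m$ satisfy $|H|\ge\alpha|S|^m$, where $\alpha>0$. Assign a point $y_T\in\mathbb{R}^{d'}$ to each $T\in H$. There are $l\in[m]$, $i\in[d']$, and $t\in\mathbb{R}$ such that $\Omega(\alpha^{2^{m+1}}|S|^{m+1})$ pairs $(T,s)\in H\times S$ have the following properties: $T[l\leftarrow s]\in H$, and the segment from $y_T$ to $y_{T[l\leftarrow s]}$ is $i$-steep and meets the hyperplane $x_i=t$.*

*Proof.* Call $(T,T')$ *linked* if $H$ contains all $2^m$ tuples obtained by taking each entry from the corresponding position of $T$ or $T'$. This relation is symmetric. Let $\beta=\alpha^{2^m}/8$. Applying the Cauchy–Schwarz inequality once for each position shows that at least $8\beta|S|^{2m}$ ordered pairs are linked.

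Repeatedly remove from $H$ a group of $\lceil\beta|S|^m\rceil$ tuples whose points have the least possible diameter. This gives at most $1/\beta$ groups and at most $\beta|S|^m$ leftover tuples, which we regard as removed last. In at least half of the linked pairs, $T$ is removed no later than $T'$. From these, discard the pairs in which $T$ is left over. Also discard those with $|y_T-y_{T'}|<R/2$, where $R$ is the diameter of the group containing $T$. Each rule discards at most $\beta|S|^{2m}$ pairs, the second by the minimality of $R$.

Therefore, for some group, of diameter $R$, at least $2\beta^2|S|^{2m}$ linked pairs have $T$ in that group and $|y_T-y_{T'}|\ge R/2$. Fix a point $c$ of the group.

For each such pair, change $T$ into $T'$ one position at a time, from left to right. The corresponding points form a path with $m$ edges. Consider its first edge of length at least $R/(2m)$. This edge begins within distance $R/2$ of $y_T$, and hence within $3R/2$ of $c$. It is $i$-steep for some $i$, so it meets a hyperplane
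$$x_i=c_i+kR/(2m),\qquad k\in\mathbb{Z},\quad |k|\le 3m+1.$$
This also holds when $R=0$. A constant fraction of the pairs agree on $i$, $k$, and the position $l$ changed along this edge. The tuple at the start of the edge, together with its new entry, determines $m+1$ of the $2m$ entries of $(T,T')$. Dividing by $|S|^{m-1}$ gives the result. ∎

### 3.2 Rounding to Quantiles

The hyperplane in Lemma 1 depends on $S$. We replace it by one that each segment can select without knowing $S$.

**Theorem 2.** *There is a constant $C=C(d)$ such that the following holds for all $n$ and $\varepsilon\in(0,1/2]$, with some $\alpha=\Omega(\log^{-C}(1/\varepsilon))$ independent of $n$. There are $O(\log^d(1/\varepsilon))$ maps $g:(\mathbb{R}^d)^n\to(\mathbb{R}^d)^{n^d}$, each $5^d$-Lipschitz, such that for every $P$ and every $S\subseteq[n]$ with $|S|\ge\varepsilon n$, some $g(P)$ has at least $\alpha\varepsilon^dn^d$ points at a single location whose depth in $P_S$ is at least $\alpha|S|$.*

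*Proof.* Let $\Lambda=\lceil C_0\log(1/\varepsilon)\rceil$. The densities $\alpha_m$ below have the form $c\Lambda^{-c'}$, with $c$ and $c'$ independent of $C_0$. By taking $C_0$ large, we may therefore assume that $2^{-\Lambda}$ is smaller than each of the finitely many expressions $c\,\varepsilon^d\Lambda^{-c'}$ with which it is compared.

For $m=1,\dots,d$, we construct a family $\mathcal G_m$ of $O(\Lambda^{m-1})$ maps $P\mapsto(y_T)_{T\in[n]^m}$, each $5^{m-1}$-Lipschitz, with the following property.

> For every $P$ and every $S$ with $|S|\ge\varepsilon n$, there are a map in $\mathcal G_m$ and a set $H\subseteq S^m$ of size at least $\alpha_m|S|^m$ such that the points $y_T$, $T\in H$, all agree in some $m-1$ coordinates, and each is a weighted mean of the points of $P$ indexed by $T$.

For $m=1$, take the identity map, $H=S$, and $\alpha_1=1$.

Given a map $y\in\mathcal G_m$ and a coordinate $i$, call the $i$th coordinate $h_T$ of $y_T$ its *height*. Let $q$ be the quantile function of all $n^m$ heights. Each tuple then owns a subinterval of $(0,1)$ of length $n^{-m}$, its *slot*, on which $q=h_T$. For a level $\lambda\in[\Lambda]$, write $q_k=q(k/2^\lambda)$ when $0<k<2^\lambda$, and set $q_0=-\infty$ and $q_{2^\lambda}=\infty$. When comparing $P$ with $P'$, let $\delta=5^{m-1}\|P-P'\|$. This bounds the change in each point and each finite quantile.

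*Constructing $\mathcal G_{m+1}$ for $m<d$.* Fix $y$, $i$, λ, and a position $l$. For a pair $(T,s)$, let $I$ be the range of heights on the segment from $y_T$ to $y_{T[l\leftarrow s]}$. Suppose that the segment is $i$-steep and that
$$q_k\in I\subseteq[q_{k-1},q_{k+1}]\quad\text{for some odd }k. \tag{2}$$
In this case, let $z_{(T,s)}$ be the point of height $q_k$ on the segment.

Suppose this definition applies at $P$ with index $k$, and at $P'$ with index $k'\ge k$. Then $q_k\le q'_{k'}+\delta$. If $k'>k$, then $k+1\le k'-1$, and
$$q'_{k'}\le\max I+\delta\le q_{k+1}+\delta\le q'_{k'-1}+2\delta\le\min I+3\delta\le q_k+3\delta .$$
Thus $|q_k-q'_{k'}|\le3\delta$ in all cases.

Let $z$ and $z'$ be the two selected points. Apply the barycentric coordinates of $z'$ to the segment at $P$, obtaining a point $z''$ with $|z'-z''|\le\delta$. By steepness, $|z-z''|=|z_i-z''_i|\le4\delta$. Hence $|z-z'|\le5\delta$. The partial map $z_{(T,s)}$ is therefore well defined and $5^m$-Lipschitz. Extend it to all $P$. The $O(\Lambda|\mathcal G_m|)$ choices of $(y,i,\lambda,l)$ give $\mathcal G_{m+1}$.

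*Verifying the property.* Given $P$ and $S$, take $y$ and $H$ from the previous stage. Apply Lemma 1 after deleting the $m-1$ common coordinates. This gives $l$, $i$, $t$, and $\Omega(\alpha_m^{2^{m+1}}|S|^{m+1})$ pairs $(T,s)$ whose segments are $i$-steep and whose ranges $I$ contain $t$. Each range contains the greatest height not exceeding $t$. Hence the intervals $J=q^{-1}(I)$ have a common point $x_0$.

If $J$ has length at most $2^{-\Lambda}$, then the slot of $T$ lies within distance $2^{-\Lambda}$ of $x_0$. This happens for at most $2^{1-\Lambda}n^{m+1}$ pairs, which is at most half of our pairs by the choice of Λ.

For each remaining pair, choose $k/2^\lambda\in J$ with λ as small as possible. Then $\lambda\le\Lambda$, the integer $k$ is odd, and
$$x_0\in J\subseteq\big((k-1)/2^\lambda,\ (k+1)/2^\lambda\big).$$
Thus (2) holds, and λ determines $k$. At least a $1/\Lambda$ fraction of these pairs share λ. Their points $z_{(T,s)}$ agree in coordinate $i$ as well as in the previous $m-1$ coordinates. Each is a weighted mean of the points indexed by $(T,s)$. This completes the induction, with $\alpha_{m+1}=\Omega(\alpha_m^{2^{m+1}}/\Lambda)$.

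*Rounding the last coordinate.* We do this without lengthening the tuples. Fix $y\in\mathcal G_d$, $i$, λ, and a parity. Suppose some $k$ of that parity, with $0<k<2^\lambda$, satisfies
$$\frac{q_{k-1}+q_k}{2}\le h_T\le\frac{q_k+q_{k+1}}{2}. \tag{3}$$
Obtain $g_T$ from $y_T$ by replacing its height with $q_k$. If (3) holds at $P$ for $k$, and at $P'$ for $k'\ge k+2$, then
$$q'_{k'-1}+q'_{k'}\le2h_T+2\delta\le q_k+q_{k+1}+2\delta\le q_k+q'_{k'-1}+3\delta.$$
As before, $|q_k-q'_{k'}|\le3\delta$ in all cases. So $g_T$ is well defined and has a $5^d$-Lipschitz extension. This gives $O(\Lambda^d)$ maps $g$.

Given $P$ and $S$, take $y\in\mathcal G_d$ and $H$ as above. The points $y_T$, $T\in H$, lie on a line parallel to some axis $i$. Let $I$ be the closed interval between the $1/3$ and $2/3$ quantiles of their heights. The slots of $H$ occupy length at least $\eta=\alpha_d\varepsilon^d/3$ in $J=q^{-1}(I)$.

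Consider the maximal closed dyadic intervals contained in $J$ that have length at least $2^{-\Lambda}$. There are at most two of each length, and they cover all of $J$ except for length at most $2^{1-\Lambda}\le\eta/2$. One of them, say $[k/2^\lambda,(k+1)/2^\lambda]$, therefore meets the slots of at least $\eta n^d/(4\Lambda)$ tuples of $H$. Each of these tuples satisfies (3) for $k$ or for $k+1$. Hence some $g(P)$ has at least $\eta n^d/(8\Lambda)$ points at one location $a$ on the line, with height in $I$.

Each of the two closed rays from $a$ along the line contains $y_T$ for at least $|H|/3$ tuples of $H$. A closed halfspace containing $a$ contains one of these rays. It therefore contains a point of $P$ indexed by each of those tuples. Since an index occurs in at most $d|S|^{d-1}$ tuples of $S^d$, the halfspace contains at least $\alpha_d|S|/(3d)$ points of $P_S$. Take $\alpha=\alpha_d/(24d\Lambda)$. ∎

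## 4 Tracking Heavy Points

A location is *τ-heavy* in $P$ if at least $\tau n$ points of $P$ coincide with it. We first track heavy locations with an instability that depends on τ. We then remove this dependence by applying the first result repeatedly, with bounded parameters.

### 4.1 A Nearly Linear Number of Colours

On a line, an atom can be identified by the mass to its left. We define a substitute for this quantity in $\mathbb{R}^d$. The finer structure of the measure will not affect the comparison of two distant atoms.

**Lemma 3.** *For each $K\ge2$, there is a constant $L_K=L(d,K)$ with the following property. The pairs $(\nu,a)$, where ν is a probability measure on $\mathbb{R}^d$ and $\nu(\{a\})\ge1/K$, can be coloured with $O(K\log^2K)$ colours so that pairs of equal colour satisfy $|a-a'|\le L_KW(\nu,\nu')$.*

*Proof.* Set
$$h=\lceil\log K\rceil,\quad M=2dh+1,\quad A=400M,\quad\omega=64A,\quad b=\omega^{100h}.$$
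For a pair $(\nu,a)$, let $m(r)=\nu(B(a,r))\in[1/K,1]$. Its colour has three components.

*First component: a set of radii.* Call an integer power $r$ of ω *flat* if
$$m(Ar)\le1.01\,m(r/64). \tag{4}$$
The intervals $[r/64,Ar]$ have disjoint interiors, and $1.01^{100h}>K$. Thus fewer than $100h$ powers are not flat. Choose $0\le j<100h$ such that all radii in $\mathcal R=\{\omega^jb^i:i\in\mathbb{Z}\}$ are flat, and record $j$.

We associate a centre $c_r$ with each $r\in\mathcal R$. For $c\in B(a,r/4)$, let
$$\chi^c(x)=\operatorname{cl}(2-|x-c|/r).$$
This function equals 1 on $B(a,r/64)$ and vanishes outside $B(a,3r)$. Let $\nu^c$ be the probability measure proportional to $\chi^c\nu$. Define $G(c)\in\mathbb{R}^d$ by averaging the quantile function of each coordinate of $\nu^c$ over $[1/3,2/3]$. Every cube of $\nu^c$-mass greater than $2/3$ contains $G(c)$. In particular, $G(c)\in B(a,r/64)$ by (4).

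If $c$ moves by Δ, then $\chi^c$ changes by at most $\Delta/r$, and only on a set of mass at most $0.01\,m(r/64)$. So $\nu^c$ changes by at most $0.01\Delta/r$ in total variation, and by at most $0.06\Delta$ in $W$. Hence $G$ is a contraction with constant $0.18$. Let $c_r$ be its fixed point.

*Second component: a grid shift.* Let $u_r=3r/b$. For $v\in\{0,\dots,M-1\}$, consider the grid formed by the hyperplanes
$$x_i\in(c_r)_i+(8M+8v)u_r+24Mu_r\mathbb{Z},\qquad i\in[d].$$
We seek one $v$ such that, for every $r\in\mathcal R$, the point $a$ has distance at least $4u_r$ from all these hyperplanes.

If $|a-c_r|\le u_r$, every $v$ works at radius $r$. Otherwise $G(c_r)\notin B(a,u_r)$, which implies $m(3r/b)\le\frac23m(3r)$. This occurs for at most $2h$ radii, and each of them excludes at most $d$ values of $v$. Since $M>2dh$, a suitable $v$ exists. Record it.

*Third component: a rank.* Index the cells of each grid by $\mathbb{Z}^d$ according to their position relative to $c_r$, and order the indices lexicographically. Let $e_r$ index the cell containing $a$. For $E\subseteq\mathbb{Z}^d$, let $\psi_E(x)$ be the fraction of the volume of $B(x,u_r)$ that lies in cells indexed by $E$. This function is $(d/u_r)$-Lipschitz in both $x$ and $c_r$. Define
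$$\Gamma_r(E)=\int\chi^{c_r}\psi_E\,\mathrm{d}\nu,\qquad o_r=\Gamma_r(\{e:e<e_r\}),\qquad R=\sum_{r\in\mathcal R}o_r.$$
The set function $\Gamma_r$ is nonnegative and additive. Both $\chi^{c_r}$ and $\psi_{\{e_r\}}$ equal 1 on $B(a,u_r)$. Thus $o_r\le m(3r)-m(3r/b)$, and we have $R\in[0,1]$ and
$$\Gamma_r(\{e_r\})\ge m(u_r)\ge\frac1K+\sum_{s\in\mathcal R,\ s<r}o_s. \tag{5}$$
Record $\lfloor2KR\rfloor$. Altogether there are $O(Kh^2)$ colours.

*Comparing pairs of equal colour.* Let $D=|a-a'|$, $\delta=W(\nu,\nu')$, and $L_K=CK^2b$, where $C=C(d)$ is sufficiently large. Suppose that $D>L_K\delta$. Let $r_0$ be the least radius in $\mathcal R$ with $D\le r_0/8$, and put $\rho=r_0/b$. Then
$$D>\rho/8\qquad\text{and}\qquad\delta\le\rho/(CK^2).$$

We first show that $D>A\rho/2$. By symmetry, assume $m'(\rho/64)\ge m(\rho/64)$. Then
$$\nu(B(a',\rho/32))\ge m'(\rho/64)-64\delta/\rho\ge\tfrac12m(\rho/64).$$
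The cube $B(a',\rho/32)$ is disjoint from $B(a,\rho/64)$. If $D\le A\rho/2$, it lies in $B(a,A\rho)$, contradicting the flatness of ρ.

Now let $r\ge r_0$. The point $c=c'_r$ lies in $B(a,r/4)$, so both $\nu^c$ and $\nu'^c$ are defined. For a 1-Lipschitz function $g$ with $g(c)=0$, the product $g\chi^c$ is 3-Lipschitz, and $|g|\le2r$ on the support of $\chi^c$. The two normalizing constants are at least $1/K$ and differ by at most $\delta/r$. It follows that $W(\nu^c,\nu'^c)\le5K\delta$, and hence
$$|c_r-c'_r|\le0.18|c_r-c'_r|+15K\delta.$$
Therefore $|c_r-c'_r|\le19K\delta\le\rho$, and, uniformly in $E$,
$$|\Gamma_r(E)-\Gamma'_r(E)|=O(K\delta/u_r).$$
These error bounds decrease geometrically with $r$. For large $C$, their sum over $r\ge r_0$ is less than $1/(2K)$.

For $r>r_0$, the vectors $a-c_r$ and $a'-c'_r$ differ by at most $D+\rho<u_r$, so $e_r=e'_r$. For $r=r_0$, they differ by at least $D-\rho>199M\rho$, which exceeds the cell width $72M\rho$. Thus $e_{r_0}\ne e'_{r_0}$. Exchanging the pairs if necessary, assume $e_{r_0}<e'_{r_0}$. By (5),
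$$R'>\sum_{r\ge r_0}o_r+\Gamma_{r_0}(\{e_{r_0}\})-\frac1{2K}\ge R+\frac1{2K}.$$
This contradicts $\lfloor2KR\rfloor=\lfloor2KR'\rfloor$. ∎

### 4.2 Instability Independent of τ

**Theorem 4.** *For every $d$ and $\gamma>0$, there are constants $C$ and $L$ such that the following holds for all $n$ and $\tau\in(0,1]$. There are at most $C\tau^{-1-\gamma}$ estimators, each of instability at most $L$, whose values at any $P$ include every τ-heavy location of $P$.*

*Proof.* We colour the pairs $(P,a)$, where $a$ is τ-heavy, so that (1) holds. The colour describes a sequence of cubes around $a$ of decreasing mass. Let μ be the uniform probability measure on the points of $P$. We use a power of two $k\ge4$ and a threshold $K$, both chosen below in terms of $d$ and γ.

*Collapsing cubes.* Let $Z$ be a labelled list of $k^d$ points. Call a cube $B(c,16\sigma)$ *admissible for $Z$* if σ is an integer power of two, $c\in\sigma\mathbb{Z}^d$, and
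$$99\sigma\le\operatorname{dist}(c,Z)\le201\sigma.$$
Every point of such a cube has distance between $83\sigma$ and $217\sigma$ from $Z$. The *class* of the cube is $(\log\sigma\bmod3,\ c/\sigma\bmod1000)$. There are $O(1)$ classes.

Consider distinct cubes of the same class, admissible for $Z$ and $Z'$ respectively, with $\sigma\ge\sigma'$. If $x$ lies in the first and $x'$ in the second, then
$$55\sigma\le|x-x'|+\|Z-Z'\|. \tag{6}$$
Indeed, if $\sigma=\sigma'$, then the centres are at least $1000\sigma$ apart. Otherwise $\sigma'\le\sigma/8$, and $\operatorname{dist}(x,Z)-\operatorname{dist}(x',Z')\ge83\sigma-217\sigma/8$.

By (6), the centres satisfy $|c-c'|\le2(|x-x'|+\|Z-Z'\|)$. Hence, for each class, Lipschitz extension gives a map $\Phi(Z,x)$ that sends every admissible cube of that class to its centre. This map is 2-Lipschitz for the distance $|x-x'|+\|Z-Z'\|$.

*States.* The initial state has budget $w=1$ and measure $\nu=\mu$. Every later state consists of a cube $B(c,16\sigma)$ and a budget $w$, a power of two, with
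$$|a-c|\le\sigma\qquad\text{and}\qquad\mu(B(c,16\sigma))\le w.$$
For such a state, let $\varphi(x)=\operatorname{cl}(3-|x-c|/\sigma)$. Obtain a probability measure ν from $\varphi\mu/w$ by placing the missing mass at $c$.

Suppose two pairs have the same state, and let $\delta=\|P-P'\|$. Then
$$W(\nu,\nu')\le8\delta. \tag{7}$$
This is immediate for the initial state. For a later state, take a 1-Lipschitz function $g$ with $g(c)=0$. The product $g\varphi$ is 4-Lipschitz, and at most $2wn$ indices contribute to $\frac1{wn}\sum_i(g\varphi(p_i)-g\varphi(p'_i))$. This gives (7).

In each coordinate, average the quantile function of ν over each interval $((j-1)/k,j/k)$, for $j\in[k]$. Let $Z$ be the labelled grid of $k^d$ *landmarks* formed from these averages. Every cube of ν-mass at least $2/k$ contains a landmark. By (7), pairs with the same state satisfy $\|Z-Z'\|\le8k\delta$.

*One step.* If $a$ is a landmark, record its label and stop. Otherwise let $s=\operatorname{dist}(a,Z)$. Choose a power of two $\sigma_+$ with $100\sigma_+\le s<200\sigma_+$, and choose $c_+\in\sigma_+\mathbb{Z}^d$ within distance $\sigma_+$ of $a$. The cube $Q_+=B(c_+,16\sigma_+)$ is admissible for $Z$. Let $w_+$ be the least power of two that is at least $\mu(Q_+)$. The next state is $(Q_+,w_+)$.

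In a noninitial state, $Z\subseteq B(c,3\sigma)$ and $s\le4\sigma$, so $\varphi=1$ on $Q_+$. Thus, in every state,
$$\frac{w_+}{2w}<\frac{\mu(Q_+)}w\le\nu(Q_+)<\frac2k .$$
The ratio $F=w/w_+$ is therefore a power of two with $F\ge k/2$. Record $F$, the class of $Q_+$, and a tag chosen as follows.

1. If $F\le K$, push ν forward by the map $\Phi(Z,\cdot)$ for this class. The resulting measure has mass at least $1/(2F)$ at $c_+$. The tag is the colour of this measure and atom in Lemma 3, with parameter $2F$.

2. If $F>K$, let $z$ be a landmark nearest to $a$, and let $q$ be the quantile function of all $n$ distances $|p_i-z|$. The interval $I=[s-17\sigma_+,s+17\sigma_+]$ contains more than $w_+n/2$ of these distances. At most $wn$ distances are at most $\max I$: this is trivial in the initial state, and otherwise $B(z,\max I)\subseteq B(c,16\sigma)$. Hence $\rho=q(jw_+/2)\in I$ for some integer $1\le j\le2F$. The tag consists of $j$ and the label of $z$.

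Budgets decrease by a factor of at least two and never fall below τ, so the process stops. The colour of $(P,a)$ is its entire record.

*Comparing pairs of equal colour.* Suppose the two pairs have reached the same state. We show that either they reach the same next state, or $|a-a'|\le L\delta$ for a constant $L$ depending only on $d$, $k$, and $K$. If they stop, then $|a-a'|\le8k\delta$. Otherwise assume $\sigma_+\ge\sigma'_+$.

In case 1, the two pushforward measures are within distance $16(k+1)\delta$ in $W$. Lemma 3 gives $|c_+-c'_+|\le16(k+1)L_{2F}\delta$. If the cubes differ, applying (6) to their centres bounds $\sigma_+$ by a constant times δ. The same is then true of $|a-a'|\le|c_+-c'_+|+2\sigma_+$.

In case 2, we have $|z-z'|\le8k\delta$ and $|\rho-\rho'|\le9k\delta$. If $\sigma_+\le k\delta$, then $|a-a'|\le s+s'+8k\delta\le408k\delta$. Suppose instead that $\sigma_+>k\delta$. Unequal cube sizes would give $\rho-\rho'\ge83\sigma_+-217\sigma_+/8>9k\delta$, so the sizes are equal. Moreover,
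$$|c_+-c'_+|\le402\sigma_++8k\delta<1000\sigma_+.$$
Since the classes agree, the cubes are identical.

Identical cubes and equal values of $F$ give identical next states. No error therefore accumulates from one step to the next, and (1) follows.

*Counting colours.* A step with ratio $F$ has $O(F\log^2F)$ possible records in case 1, and $O(k^dF)$ in case 2. Choose $k$ so large that the first bound is at most $F^{1+\gamma/2}$ for all $F\ge k/2$, and that $\sum F^{-\gamma/2}\le1/2$, where the sum is over powers of two $F\ge k/2$. Then choose $K$ so large that the second bound is at most $F^{1+\gamma/2}$ for $F>K$. The ratios in any record have product at most $1/\tau$. Hence the number of colours is at most
$$k^d\sum_{t\ge0}\ \sum_{F_1\cdots F_t\le1/\tau}\ \prod_iF_i^{1+\gamma/2}\ \le\ k^d\tau^{-1-\gamma}\sum_{t\ge0}\Big(\sum_FF^{-\gamma/2}\Big)^t\ \le\ 2k^d\tau^{-1-\gamma}.\qquad∎$$

## 5 Stable Weak ε-Nets

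### 5.1 Size, Stability, and Depth

**Theorem 5.** *For each $d\ge1$, there is a constant $C=C(d)$ such that the following holds. For every $n$ and $\varepsilon\in(0,1/2]$, there are estimators $f_1,\dots,f_N$ such that, for every $P\in(\mathbb{R}^d)^n$ and every $S\subseteq[n]$ with $|S|\ge\varepsilon n$, some $f_j(P)$ has depth at least*
$$\frac{|S|}{C\log^C(1/\varepsilon)}$$
*in $P_S$. In particular, $\{f_1(P),\dots,f_N(P)\}$ is a weak ε-net for $P$. The estimators can be chosen to satisfy either of the following bounds.*

*(a) For any fixed $\gamma>0$, we have $N=O(\varepsilon^{-d-\gamma})$. Both the implicit constant and the bound on instability depend only on $d$ and γ.*

*(b) We have $N=O(\varepsilon^{-d}\log^C(1/\varepsilon))$. The bound on instability depends only on $d$ and ε.*

*Proof.* Take α and the maps $g$ from Theorem 2, and let $\tau=\alpha\varepsilon^d$. For each $P$ and $S$, some $g(P)$ has a τ-heavy location of the required depth. It suffices to compose every $g$ with every member of a family that tracks the τ-heavy locations of $n^d$ points.

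For (a), use Theorem 4 with $\gamma/(2d)$ in place of γ. This gives
$$N=O\big(\log^d(1/\varepsilon)\,\tau^{-1-\gamma/(2d)}\big)=O(\varepsilon^{-d-\gamma})$$
estimators, each of instability at most $5^dL$.

For (b), use Lemma 3 with $K=1/\tau$. The distance $W$ between the uniform measures on two configurations is at most the distance between the configurations, so (1) holds. This gives $O(\log^d(1/\varepsilon)\,K\log^2K)$ estimators, each of instability at most $5^dL_K$. ∎

Evaluating these estimators at the current configuration gives the result for moving points. The parameter need not be time.

**Corollary 6.** *Fix $d$ and $\gamma>0$. Let $X$ be any metric space, let $p_1,\dots,p_n:X\to\mathbb{R}^d$ be 1-Lipschitz, and let $\varepsilon\in(0,1/2]$. There are $O(\varepsilon^{-d-\gamma})$ maps from $X$ to $\mathbb{R}^d$, with Lipschitz constant bounded in terms of $d$ and γ, whose values at each $x\in X$ form a weak ε-net for $p_1(x),\dots,p_n(x)$.*

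When $X$ is a time interval, the net moves at bounded speed and uses no information about past or future positions. Input trajectories that are merely continuous give continuous net trajectories.

Like the projection median, every estimator can be kept inside the convex hull of the input.

**Corollary 7.** *In Theorem 5, every $f_j(P)$ can be required to be a weighted mean of $P$. This increases the instability bound by a factor depending only on $d$.*

*Proof.* We use two facts about nonempty compact convex sets $Q\subseteq\mathbb{R}^d$ under the Euclidean Hausdorff distance [2, Section 9.4]. First, the set $\{y\in Q:\|y-x\|_2\le2\operatorname{dist}_2(x,Q)\}$ is a Lipschitz function of $(Q,x)$. Second, the Steiner point of $Q$ belongs to $Q$ and is a Lipschitz function of $Q$. Both constants depend at most on $d$. The composition is a Lipschitz map $\pi(Q,x)\in Q$ that equals $x$ whenever $x\in Q$. Replace $f_j(P)$ by $\pi(\operatorname{conv}P,f_j(P))$. Points of positive depth in any $P_S$ are unchanged. ∎

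### 5.2 Comparison Against Other Constructions

Table 1 compares the bounds for fixed $d\ge2$. The nets of Rok and Smorodinsky have trajectories of bounded algebraic complexity, a property that we do not establish. For stationary points, Rubin's nets are smaller than ours.

*Table 1: Exponents of $1/\varepsilon$ in the sizes of weak ε-nets, ignoring logarithmic factors.*

| Construction | Motion of the input | Exponent | Bound on the relative speed of the net |
|---|---|---|---|
| Chazelle et al. [7] | none | $d$ | not applicable |
| Rubin [15, 16] | none | less than $d$ | not applicable |
| Rok and Smorodinsky [14] | rational, of bounded degree | $d(d+1)/2$ | none given |
| Theorem 5(a) | arbitrary | $d+\gamma$ | depends on $d,\gamma$ |
| Theorem 5(b) | arbitrary | $d$ | depends on $d,\varepsilon$ |

## 6 Discussion and Directions for Additional Research

In each fixed dimension, a list of stable estimators can represent every large subset of the data, as quantiles do on the line. Its size is close to the classical bound for weak ε-nets, and its instability is independent of both $n$ and ε.

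We do not know whether stability changes the optimal exponent. Can Rubin's planar bound $O(\varepsilon^{-3/2-\gamma})$ be attained by stable estimators? By Theorem 4, it would suffice to prove an analogue of Theorem 2 that concentrates a fraction of about $\varepsilon^{3/2}$ of its points at one location.

Two further questions concern the cost of the construction. The instability in Theorem 5(a) grows rapidly with $d$ and $1/\gamma$, whereas that of the projection median is $O(\sqrt d)$ [3]. How small can it be for nets whose size is independent of $n$? Finally, our estimators are defined through Lipschitz extension. Can estimators with the same guarantees be evaluated in time nearly linear in $n$, for fixed $d$ and ε?
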